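\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Nm}{\operatorname{Nm}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\title{Sufficient and necessary field sizes for Chebotar\"ev's theorem}
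\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Fourier matrix of prime size $p$ has no vanishing minor over $\C$, but it may have one in characteristic $q$. Let $r$ be the order of $q$ modulo $p$. We prove that no minor vanishes if $q^r>((p+1)/4)^{(p^2-1)/8}$. This removes the condition $r=p-1$ from a theorem of Emmrich and Kunis, and under that condition it lowers their threshold from $\exp(\Omega(p^2))$ to $\exp(O(p\log p))$. Conversely, we prove that some minor vanishes whenever $q^r\le e^{cp}$, where $c>0$ is an absolute constant. The order of the smallest field over which Chebotar\"ev's theorem holds and the number of characteristics in which it fails both turn out to be $\exp(\Theta(p))$.

\medskip
\noindent\emph{2020 AMS Mathematics Subject Classification}: 11T06, 15B33, 11H06, 43A25, 65T50.
\end{abstract}

\section{Introduction}
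Throughout, $p$ is an odd prime. If a field $\K$ contains an element $\omega$ of order $p$, we can form the Fourier matrix
\[
F_p=\left(\omega^{ab}\right)_{a,b=0,\ldots,p-1}\in\K^{p\times p}.
\]
Another choice of $\omega$ only permutes its rows. We study how large a finite field must be for the following classical result to remain true.

\begin{theorem}[Chebotar\"ev; see e.g.~\cite{EI,Tao}]\label{th:cheb}
For $\K=\C$, no minor of $F_p$ vanishes.
\end{theorem}

For a prime $q\ne p$ with $r=\ord_p(q)$, the entries of $F_p$ in characteristic $q$ generate the field $\F_{q^r}$. We call $q$ \emph{exceptional} for $p$ if some minor of this matrix is zero. Our results are the following.

\begin{theorem}[See Section~\ref{sec:suff} for a sharper form]\label{th:suff}
Let $q\neq p$ be a prime and $r=\ord_p(q)$. If
\[
q>\left(\frac{p+1}{4}\right)^{\frac{p^2-1}{8r}},
\]
then no minor of $F_p\in\F_{q^r}^{p\times p}$ vanishes.
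\end{theorem}

\begin{theorem}[See Section~\ref{sec:nec}]\label{th:nec}
There is an absolute constant $c>0$ with the following property. If $q\ne p$ is a prime, $r=\ord_p(q)$, and
\[
q\le e^{cp/r},
\]
then $F_p\in\F_{q^r}^{p\times p}$ has a vanishing minor.
\end{theorem}

Up to the value of $c$, the range in Theorem~\ref{th:nec} is optimal.

\begin{theorem}[See Section~\ref{sec:count}]\label{th:count}
Let $\mathcal E_p$ be the set of exceptional primes, and let $m_p$ be the least order of a finite field over which $F_p$ exists and has no vanishing minor. For all sufficiently large $p$,
\[
e^{cp}<m_p\le 4^p\qquad\text{and}\qquad e^{cp/2}\le\#\mathcal E_p\le 4^p .
\]
Among the primes $q\le 4^p$ in any nonzero residue class modulo $p$, the proportion of exceptional ones is $O(p^{-3/2}\log p)$.
\end{theorem}

These statements relate to earlier work as follows.
\begin{enumerate}
\item Exceptional primes exist, and they are finite in number because they divide the norms of the complex minors, see Goldstein, Guralnick, and Isaacs \cite{GGI}. Zhang \cite[Theorem A]{Zhang} gave an explicit sufficient condition $q>\Gamma_p$ for $r=p-1$.
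\item Emmrich and Kunis \cite{EK}, whose paper is our starting point, obtained a better threshold $\Gamma_p'$ for $r=p-1$ by summing over Galois conjugates. Both $\Gamma_p$ and $\Gamma_p'$ are at least $2^{p(p-4)/64}$, see Remark~\ref{rem:compare}, whereas Theorem~\ref{th:suff} asks for $q>((p+1)/4)^{(p+1)/8}$. For $p=13$, its sharper form lowers the first admissible prime from $1619$ to $7$, which is best possible.
\item For arbitrary $r$, Caragea, Lee, Malikiosis, and Pfander \cite[Theorem 4.2]{CLMP} proved that $q>\Gamma_p^{(p-1)/r}$ suffices. Hadamard's inequality, applied to the norm of a minor, gives the condition $q>(p/2)^{p(p-1)/4}$ that appears in \cite[Theorem 1.5]{CLMP}. Malavolta and Rosen \cite{MR} report a threshold of about $p^{p^2}$ for $r=1$. We also estimate norms. Our threshold for $q^r$ is less than the square root of $(p/2)^{p(p-1)/4}$.
\item We know of no earlier exponential lower bound on the field size. The closest tool appears to be Konyagin's estimate for Gauss sums \cite{Kon}. It shows that the subset sums of the $p$-th roots of unity in $\F_q$ equidistribute once $p\ge(\log q)^{2+\varepsilon}$, and so it produces vanishing minors for $r=1$ and $q\le\exp(p^{1/2-\varepsilon})$.
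\end{enumerate}

We mention two applications. First, the absence of vanishing minors is equivalent to the uncertainty principle $\|g\|_0+\|F_pg\|_0\ge p+1$ for all $g\ne0$, where $\|\cdot\|_0$ counts nonzero entries, see \cite{Tao,MR}. For the number theoretic transform, which is the case $r=1$, this principle therefore fails for every modulus up to $e^{cp}$ and holds for almost every modulus up to $4^p$. Second, if $q$ is not exceptional for $p$, then the complex Fourier matrix of size $pq$ has no vanishing principal minor by \cite[Theorem 1.4]{CLMP}. Our bound thus enlarges the known range of such sizes. It includes $143$, which was settled by computer in \cite{GZW}.

Section~\ref{sec:pre} collects what we need on Schur polynomials and lattices. In Section~\ref{sec:suff} we bound the norm of a minor by means of two exact moments of its singular values. In Section~\ref{sec:nec} we show that subset sums of roots of unity are well spread in small finite rings, construct a vanishing minor from this, and count the exceptional primes.

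\section{Prerequisites}\label{sec:pre}
We identify $\{0,\ldots,p-1\}$ with $\F_p$ and put $\zeta=\exp(2\pi i/p)$. The automorphisms of $\Q(\zeta)$ are $\sigma_t\colon\zeta\mapsto\zeta^t$ for $t\in\F_p^\times$, and $\Nm$ and $\Tr$ denote the norm and the trace to $\Q$. For $A=\{a_1<\dots<a_k\}\subseteq\F_p$, the Schur polynomial
\[
s_A(x_1,\ldots,x_k)=\frac{\det(x_j^{a_i})_{i,j}}{\prod_{i<j}(x_j-x_i)}
\]
has nonnegative integer coefficients, see \cite{EI}. For $B=\{b_1<\dots<b_k\}\subseteq\F_p$ we set
\[
D_{A,B}=\det(\zeta^{a_ib_j})_{i,j},\qquad s_{A,B}=s_A(\zeta^{b_1},\ldots,\zeta^{b_k})\in\Z[\zeta].
\]
Each difference $\zeta^{b_j}-\zeta^{b_i}$ has norm $p$, so
\begin{equation}\label{eq:ram}
|\Nm D_{A,B}|=p^{k(k-1)/2}\,|\Nm s_{A,B}|.
\end{equation}

\begin{lemma}\label{lem:div}
Let $q\ne p$ be a prime and $r=\ord_p(q)$. If the minor of $F_p$ with rows $A$ and columns $B$ vanishes in characteristic $q$, then $q^r$ divides the nonzero integer $\Nm s_{A,B}$.
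\end{lemma}
\begin{proof}
The norm is nonzero by Theorem~\ref{th:cheb}. The kernel of the map $\Z[\zeta]\to\F_{q^r}$, $\zeta\mapsto\omega$, is a prime ideal of norm $q^r$. It contains $D_{A,B}$ but none of the differences $\zeta^{b_j}-\zeta^{b_i}$, hence it contains $s_{A,B}$.
\end{proof}

The rest of this section is used only in Section~\ref{sec:nec}. A lattice $M$ is a discrete subgroup of some $\R^n$, of any rank. If $v_1,\ldots,v_d$ is a basis of $M$, we write $\det M$ for the Euclidean norm and $h(M)$ for the maximum norm of $v_1\wedge\dots\wedge v_d$. Thus $h(M)$ is the largest absolute value of a maximal minor of a basis matrix. Both quantities equal $1$ for $M=0$, and both are multiplied by the index when we pass to a sublattice of finite index. A sublattice $M\subseteq L$ is \emph{primitive} if $M=L\cap\R M$. The first inequality below is classical, see \cite{Gr}.

\begin{lemma}\label{lem:submod}
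Primitive sublattices $M,N$ of a lattice satisfy
\begin{align}
\det(M+N)\,\det(M\cap N)&\le\det M\,\det N,\label{eq:sub2}\\
h(M+N)\,h(M\cap N)&\le 2^{\rk(M+N)}\,h(M)\,h(N).\label{eq:subinf}
\end{align}
\end{lemma}
\begin{proof}
By primitivity, a basis $(z_i)$ of $M\cap N$ extends by vectors $(x_i)$ to a basis of $M$ and by vectors $(y_i)$ to a basis of $N$. The three families together form a basis of $M+N$. Let $z,x,y$ be their wedge products. We may add real combinations of the $z_i$ to the $y_j$ without changing $z\wedge y$ or $z\wedge x\wedge y$.

For \eqref{eq:sub2}, make the $y_j$ orthogonal to the $z_i$. Then $|y|=\det N/\det(M\cap N)$ and $|z\wedge x\wedge y|\le|z\wedge x|\,|y|$.

For \eqref{eq:subinf}, choose a set $I$ of coordinates with $|z_I|=h(M\cap N)$ and make the $y_j$ vanish on $I$. Then $y_J=0$ if $J$ meets $I$, and otherwise $|z_I|\,|y_J|=|(z\wedge y)_{I\cup J}|\le h(N)$. By Laplace expansion, each coordinate of $z\wedge x\wedge y$ is a signed sum of at most $2^{\rk(M+N)}$ products of a coordinate of $z\wedge x$ and a coordinate of $y$.
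\end{proof}

A lattice $K$ is \emph{stable} if $\det K=1$ and $\det M\ge1$ for all sublattices $M$. We use two standard facts, see \cite{Gr} and \cite[Section 2]{RS}. The dual $K^*$ of a stable lattice is stable. Moreover, every lattice $L$ has a canonical filtration $0=L_0\subset\dots\subset L_m=L$ by primitive sublattices such that
\begin{equation}\label{eq:filt}
L_i/L_{i-1}=\alpha_iK_i\quad\text{with $K_i$ stable and }0<\alpha_1<\dots<\alpha_m.
\end{equation}
Here $L_i/L_{i-1}$ means the projection of $L_i$ onto the orthogonal complement of $L_{i-1}$.

The next theorem is the deep external input to our argument. Regev and Stephens-Davidowitz bound the covering radius of a stable lattice of rank $n$ by $O(\sqrt n)$ times the largest isotropic constant of a symmetric convex body of dimension at most $n$. Klartag and Lehec proved that these constants are uniformly bounded.

\begin{theorem}[See {\cite[Section 6]{RS}} and \cite{KL}]\label{th:cover}
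There is an absolute constant $C_0$ such that, for every stable lattice $K\subset\R^n$ of rank $n$, every point of $\R^n$ is within distance $C_0\sqrt n$ of $K$.
\end{theorem}

We convert this into a bound for Gaussian sums by standard arguments, cf.~\cite{RS}. For $w>0$ and $\lambda\ge 0$ put
\[
\rho_w(X)=\sum_{v\in X}e^{-\pi|v|^2/w^2},\qquad
\phi_\lambda(M)=-\log\det M-\lambda\rk M,\qquad
\Delta_\lambda(L)=\max_{M\subseteq L}\phi_\lambda(M).
\]
The maximum over all sublattices exists because the exterior powers of $L$ are discrete. It is nonnegative, and every maximizer is primitive.

\begin{lemma}\label{lem:gauss}
With $C_1=\pi C_0^2$, every lattice $L$ satisfies
\[
\log\rho_w(L)\le\Delta_\lambda(L)+C_1w^2e^{2\lambda}\rk L .
\]
\end{lemma}
\begin{proof}
First let $K\subset\R^n$ be stable of rank $n$. Pairing $v$ with $-v$ gives
\[
\rho_{1/w}(K^*+x)\ge e^{-\pi w^2|x|^2}\rho_{1/w}(K^*).
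\]
We integrate over the Voronoi cell of $K^*$, which has volume one and on which $|x|\le C_0\sqrt n$. This yields $w^{-n}\ge e^{-C_1w^2n}\rho_{1/w}(K^*)$. By Poisson summation $\rho_w(K)=w^n\rho_{1/w}(K^*)$. Hence $\rho_w(K)\le e^{C_1w^2n}$, and $w^{-n}\rho_w(K)$ decreases in $w$, while $\rho_w(K)$ increases. For every $\alpha>0$ it follows that
\begin{equation}\label{eq:piece}
\rho_w(\alpha K)=\rho_{w/\alpha}(K)\le\max\{1,e^{-\lambda}/\alpha\}^n\rho_{we^\lambda}(K)\le\max\{1,e^{-\lambda}/\alpha\}^n\,e^{C_1w^2e^{2\lambda}n}.
\end{equation}

Poisson summation also shows that no translate of a lattice has larger Gaussian sum than the lattice itself. Applied to \eqref{eq:filt}, this gives $\rho_w(L)\le\prod_i\rho_w(\alpha_iK_i)$. Now insert \eqref{eq:piece}. If $j$ is the number of indices with $\alpha_i<e^{-\lambda}$, then the product of the factors $\max\{1,e^{-\lambda}/\alpha_i\}^{\rk K_i}$ equals $\exp\phi_\lambda(L_j)\le\exp\Delta_\lambda(L)$.
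\end{proof}

\section{A sufficient bound on the characteristic}\label{sec:suff}
As in \cite{EK}, we average over all dilates of the column set. The quantities we average are the singular values of the submatrix.

\begin{lemma}\label{lem:moments}
Let $A,B\subseteq\F_p$ have $k$ elements, $1\le k\le p-1$, and put $x=k(p-k)/(p-1)$. For $t\in\F_p^\times$ let $G_t=(\zeta^{tab})_{a\in A,b\in B}$. Denote by $\E$ the average over all $k(p-1)$ eigenvalues $y$ of the matrices $G_tG_t^*$. Then
\[
0<y\le p,\qquad \E\,y=k,\qquad \E\,(y-x)(p-y)=0.
\]
\end{lemma}
\begin{proof}
Each $G_t$ is invertible by Theorem~\ref{th:cheb}, and $G_t/\sqrt p$ is a submatrix of a unitary matrix. Hence $0<y\le p$. The entry of $G_tG_t^*$ at $(a,a')$ is $\sum_{b\in B}\zeta^{t(a-a')b}$. The diagonal entries equal $k$, and for $a\ne a'$ Parseval's identity gives
\[
\frac1{p-1}\sum_{t\ne0}\Big|\sum_{b\in B}\zeta^{t(a-a')b}\Big|^2=\frac{pk-k^2}{p-1}=x.
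\]
Therefore $\E\,y=k$ and $\E\,y^2=k^2+(k-1)x$. We conclude that
\[
\E\,(y-x)(p-y)=(k-x)(p-k)-(k-1)x=k(p-k)-(p-1)x=0.\qedhere
\]
\end{proof}

We pass from these moments to the determinant by a Gauss--Radau estimate, a device used for positive definite matrices by Bai and Golub \cite{BG}. Define
\[
\beta_p=p^{\frac{p+1}{8}}\left(\frac{p+1}{4p}\right)^{\frac{p^2-1}{6p-2}}.
\]

\begin{lemma}\label{lem:norm}
For all nonempty $A,B\subseteq\F_p$ of equal size, $|\Nm s_{A,B}|\le\beta_p^{\,p-1}$.
\end{lemma}
\begin{proof}
Let $k=\#A\le p-1$ and keep the notation of Lemma~\ref{lem:moments}. Then $1\le x\le(p+1)/4$. Put $\delta(x)=(\log p-\log x)/(p-x)$ and
\[
P(y)=\log p-(p-y)\,\delta(x)+\nu\,(y-x)(p-y),
\]
where $\nu$ is chosen so that $P'(x)=1/x$. This polynomial interpolates the logarithm at the nodes $x,x,p$. For $0<y\le p$, the error formula of Hermite interpolation provides $\xi>0$ with
\[
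\log y-P(y)=\frac{(y-x)^2(y-p)}{3\xi^3}\le0 .
\]
Since $\det G_t=\sigma_t(D_{A,B})$, Lemma~\ref{lem:moments} yields
\[
\frac{2}{p-1}\log|\Nm D_{A,B}|=k\,\E\log y\le k\,\E P(y)=k\log p-(p-1)\,x\,\delta(x).
\]
Using \eqref{eq:ram} and $k(k-1)/(p-1)=k-x$, we arrive at
\[
\frac{2}{p-1}\log|\Nm s_{A,B}|\le x\,\bigl(\log p-(p-1)\,\delta(x)\bigr).
\]
The function $\delta$ decreases by concavity of the logarithm, and the bracket vanishes at $x=1$. So the right-hand side is nonnegative and increasing on $[1,p)$. Its value at $x=(p+1)/4$ is $2\log\beta_p$. In particular $\beta_p\ge1$, which settles the remaining case $k=p$, where $s_{A,B}=1$.
\end{proof}

\begin{theorem}\label{th:sharp}
Let $q\ne p$ be a prime and $r=\ord_p(q)$. If $q>\beta_p^{(p-1)/r}$, then no minor of $F_p\in\F_{q^r}^{p\times p}$ vanishes.
\end{theorem}
\begin{proof}
A vanishing minor would give $q^r\le|\Nm s_{A,B}|\le\beta_p^{\,p-1}$ by Lemmas~\ref{lem:div} and~\ref{lem:norm}.
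\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:suff}]
For $p\ge3$ we have $\frac{p^2-1}{6p-2}\ge\frac{p+1}8$. Hence $\beta_p\le((p+1)/4)^{(p+1)/8}$, and Theorem~\ref{th:sharp} applies.
\end{proof}

\begin{example}
Table~\ref{tab:first} compares the bounds for $r=p-1$. For instance, $\ord_{11}(13)=10$ and $13>\beta_{11}$, which gives the size $143$ mentioned in the introduction.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccccc}
$p$ & 5 & 7 & 11 & 13 & 17 & 19\\
\hline
$\beta_p$, rounded up & 1.2 & 1.6 & 3.2 & 4.9 & 12.8 & 21.6\\
$q$ from Theorem~\ref{th:sharp} & 2 & 3 & 7 & 7 & 23 & 29\\
$q$ from \cite{EK} & 7 & 17 & 193 & 1619 & & \\
$q$ from \cite{Zhang} & 13 & 89 & 105\,871 & 11\,709\,007 & &
\end{tabular}
\caption{The least prime $q$ with $\ord_p(q)=p-1$ covered by each result. The last two rows are taken from \cite{EK}.}
\label{tab:first}
\end{table}

For $p\le13$ and $r=p-1$, Theorem~\ref{th:sharp} is exact. It leaves out only $q=2$ for $p=11$ and $p=13$, and these cases are exceptional. To see this, let $A$ be the set of the $k=(p-1)/2$ nonzero squares. Since $4A=A$, the polynomial $g=\prod_{a\in A}(X-\omega^a)=\sum_i g_iX^i$ lies in $\F_4[X]$. If no minor vanished, every nonzero multiple of $g$ of degree less than $p$ would have more than $k$ terms. In particular all $g_i$ would be nonzero. Two of the $k\ge5$ ratios $g_{i-1}/g_i$ would then share a value $u\in\F_4^\times$, and $(X-u)g$ would have at most $k$ terms.
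\end{example}

\begin{remark}\label{rem:compare}
The thresholds of \cite{Zhang} and \cite{EK} are $\Gamma_p=\max_As_A(1,\ldots,1)$ and $\Gamma'_p=\max_{A,B}|\Tr s_{A,B}|$. Take $k=\lceil p/4\rceil$, $A=\{0,2,\ldots,2k-2\}$, and $B=\{1,\ldots,k\}$. Then
\[
|s_{A,B}|=\prod_{1\le i<j\le k}|\zeta^i+\zeta^j|\ge2^{k(k-1)/4}\ge 2^{p(p-4)/64}.
\]
Clearly $\Gamma_p\ge|s_{A,B}|$. As the elements of $B$ have nonzero sum modulo $p$, the translates of $A$ produce all the numbers $\zeta^js_{A,B}$ up to sign. The identity $s_{A,B}=\frac1p\sum_j\zeta^{-j}\Tr(\zeta^js_{A,B})$ then shows that $\Gamma'_p\ge|s_{A,B}|$ as well.
\end{remark}

\section{Vanishing minors over small fields}\label{sec:nec}
One family of row sets will suffice for Theorem~\ref{th:nec}.

\begin{lemma}\label{lem:minor}
Let $\omega\in\K$ have order $p$, and let $B\subseteq\F_p$ have $k$ elements, $2\le k\le p-2$. If
\begin{equation}\label{eq:conic}
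\Big(\sum_{b\in B}\omega^b\Big)\Big(\sum_{b\in B}\omega^{-b}\Big)=1,
\end{equation}
then the minor of $F_p$ with rows $A=\{0,\ldots,k+1\}\setminus\{1,k\}$ and columns $B$ vanishes.
\end{lemma}
\begin{proof}
The set $A$ corresponds to the partition $(2,1^{k-2})$. In terms of the elementary symmetric polynomials, Pieri's rule gives
\[
s_A=e_1e_{k-1}-e_k=x_1\cdots x_k\Big(\sum_i x_i\sum_jx_j^{-1}-1\Big).\qedhere
\]
\end{proof}

To solve \eqref{eq:conic}, we need to know how subset sums of roots of unity are distributed. We begin by showing that no rational subspace of $\Q(\zeta)$ of small positive dimension is almost invariant under all $p$-th roots of unity. The proof combines the rescaling of Barthe \cite{Ba} and Forster \cite{Fo} with a use of orthogonal projections in the spirit of \cite{LZ}.

\begin{lemma}\label{lem:expand}
For every $\Q$-subspace $U\subseteq\Q(\zeta)$ of dimension $d$ there is $j\in\F_p$ with
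\[
\dim(U\cap\zeta^jU)\le\frac{d^2}{p-1}.
\]
\end{lemma}
\begin{proof}
Let $d\ge1$ and $n=p-1$. The embedding $u\mapsto(\sigma_t(u))_{t\in\F_p^\times}\in\C^n$ maps $\Q$-independent elements to $\C$-independent vectors. Let $X\in\C^{n\times d}$ have the images of a basis of $U$ as its columns, and choose a set $I$ of $d$ rows with $\det X_I\ne0$. Applying $\sigma_t$, we see that $\det X_{tI}\ne0$ for every $t\in\F_p^\times$. For $y\in\R^n$ define
\[
f(y)=\log\det\bigl(X^*\diag(e^{y_i})X\bigr)-\frac dn\sum_iy_i .
\]
By the Cauchy--Binet formula, the first term is at least $\sum_{i\in tI}y_i+\log|\det X_{tI}|^2$ for each $t$. Every index lies in $tI$ for exactly $d$ values of $t$. Averaging over $t$ thus shows that $f$ is bounded below.

Consequently $\nabla f$ takes arbitrarily small values: at a minimizer of $f(y)+\eta|y|^2$ with $\eta>0$, we have $|\nabla f|=2\eta|y|\le2\sqrt{\eta\,(f(0)-\inf f)}$. Let $V$ be the column space of $\diag(e^{y_i/2})X$ and $P$ the orthogonal projection onto $V$. Then $\partial f/\partial y_i=P_{ii}-d/n$. So we can choose $y$ with $\sum_iP_{ii}^2$ arbitrarily close to $d^2/n$.

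Multiplication by $\zeta$ corresponds to the unitary matrix $T=\diag(\zeta^i)$, which commutes with the rescaling. For orthogonal projections $P,P'$, the matrix $PP'P$ is positive semidefinite and is the identity on the intersection of their ranges. Hence
\[
\dim_\Q(U\cap\zeta^jU)\le\dim_\C(V\cap T^jV)\le\tr(PT^jPT^{-j})=\sum_{i,l}|P_{il}|^2\zeta^{j(l-i)}.
\]
The average of the right-hand side over $j\in\F_p$ is $\sum_iP_{ii}^2$, and the claim follows.
\end{proof}

From now on, $R\ne0$ is a finite quotient ring of $\Z[\zeta]$ whose order is prime to $p$. We write $\theta$ for the image of $\zeta$, $\widehat R$ for the group of additive characters of $R$, and $\ell=\log\#R$. Consider the lattice
\[
\Lambda=\bigl\{v\in\R^p:\text{ there is }\chi\in\widehat R\text{ with }e^{2\pi iv_j}=\chi(\theta^j)\text{ for all }j\in\F_p\bigr\}.
\]
The powers of $\theta$ generate $R$ additively, so $\Lambda/\Z^p\cong\widehat R$, and in particular $\Lambda\subset\Q^p$. The lattice $\Lambda$ is invariant under cyclic shifts of the coordinates. If $v\in\Lambda$ is constant, its character is trivial on $(1-\theta)R$. This ideal is all of $R$, because $1-\theta$ divides $p$. With $\one=(1,\ldots,1)$ we thus have
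\begin{equation}\label{eq:const}
\Lambda\cap\R\one=\Z\one .
\end{equation}
For $S\subseteq\F_p$, let $\Lambda_S\subset\R^S$ be the projection of $\Lambda$ to the coordinates in $S$. In any sublattice $M$ of $\Lambda_S$, the integer vectors form a subgroup of index at most $\#R$. Therefore
\begin{equation}\label{eq:trivial}
\det M\ge h(M)\ge e^{-\ell}.
\end{equation}
For sublattices of $\Lambda$ of small rank, the shift invariance gives much more.

\begin{lemma}\label{lem:height}
If $\ell\le p$, then every sublattice $M\subseteq\Lambda$ satisfies $h(M)\ge\exp(-5\sqrt{\ell\rk M})$.
\end{lemma}
\begin{proof}
Choose $M$ to maximize $\psi(M)=-\log h(M)-5\sqrt{\ell\rk M}$, and suppose that $\psi(M)>0$. Then $M$ is primitive, and by \eqref{eq:trivial} its rank $d$ satisfies $1\le d<\ell/25\le p/25$.

We claim that some cyclic shift $M'$ of $M$ has $\rk(M\cap M')\le d/2$. The map $\Q^p\to\Q(\zeta)$, $v\mapsto\sum_jv_j\zeta^j$, has kernel $\Q\one$ and turns shifts into multiplication by powers of $\zeta$. We apply Lemma~\ref{lem:expand} to the image of $\Q M$. If $\one\notin\Q M$, we obtain a shift with $\rk(M\cap M')\le d^2/(p-1)\le d/2$. If $\one\in\Q M$, then $d\ge2$ by \eqref{eq:const}, since $\psi(\Z\one)<0$. In this case we obtain a shift with
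\[
\rk(M\cap M')\le1+\left\lfloor\frac{(d-1)^2}{p-1}\right\rfloor\le1+\left\lfloor\frac{d-1}{25}\right\rfloor\le\frac d2 .
\]

So $M\cap M'$ and $M+M'$ have ranks $d-a$ and $d+a$ with $d/2\le a\le d$. The lattice $M'$ is primitive and $h(M')=h(M)$. By \eqref{eq:subinf},
\[
\psi(M+M')+\psi(M\cap M')\ge2\psi(M)-d\log4+5\sqrt\ell\,\bigl(2\sqrt d-\sqrt{d+a}-\sqrt{d-a}\bigr).
\]
The last bracket is at least $(2-\sqrt{3/2}-\sqrt{1/2})\sqrt d>\sqrt d/15$, and $\sqrt\ell>5\sqrt d$. The last term therefore exceeds $5d/3>d\log4$. This contradicts the maximality of $\psi(M)$.
\end{proof}

Lemma~\ref{lem:gauss} has an error proportional to the rank, and $p$ may be far larger than $\ell$. We therefore select $O(\ell)$ coordinates. The selection also lets us pass from $h$ to the Euclidean determinant.

\begin{lemma}\label{lem:select}
If $\ell\le p$ and $\lambda\ge1$, then there is $S\subseteq\F_p$ such that the elements $\theta^j$, $j\in S$, generate $R$ additively and
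\[
\#S\le5\ell,\qquad\Delta_{2\lambda}(\Lambda_S)\le4\ell/\lambda.
\]
\end{lemma}
\begin{proof}
Let $S_0$ be a minimal set such that the $\theta^j$, $j\in S_0$, generate $R$ additively. Each generator at least doubles the subgroup generated by the previous ones, so $\#S_0\le\ell/\log2$. Put $\gamma=\frac12\log2$ and choose $S\supseteq S_0$ to minimize
\[
\Delta_\lambda(\Lambda_S)+\gamma\,\#S .
\]
The first term always lies in $[0,\ell]$ by \eqref{eq:trivial}. Hence $\#S\le\#S_0+\ell/\gamma\le3\ell/\log2\le5\ell$. Note that a vector of $\Lambda_S$ determines its character. Write $\Delta=\Delta_\lambda(\Lambda_S)$, and let $M\subseteq\Lambda_S$ maximize $\phi_{2\lambda}$. We will lift $M$ to $\Lambda$ one coordinate at a time.

Fix $j\notin S$. Let $N'\subseteq\Lambda_{S\cup\{j\}}$ maximize $\phi_\lambda$, and let $N\subseteq\Lambda_S$ be its projection. The choice of $S$ gives $\phi_\lambda(N')\ge\Delta-\gamma$. The kernel of $\Lambda_{S\cup\{j\}}\to\Lambda_S$ consists of the integer multiples of the $j$-th unit vector. If $N'$ met this kernel nontrivially, we would have $\det N\le\det N'$ and $\rk N=\rk N'-1$. Then $\phi_\lambda(N)\ge\Delta-\gamma+\lambda>\Delta$, which is impossible. So there is a vector $u_j\in\R N$ with
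\[
N'=\{(v,\langle u_j,v\rangle):v\in N\},\qquad\det N'=\sqrt{1+|u_j|^2}\,\det N .
\]
It follows that
\[
\Delta\ge\phi_\lambda(N)\ge\Delta-\gamma+\tfrac12\log(1+|u_j|^2).
\]
Thus $|u_j|\le1$. Moreover $N$ is primitive, since otherwise passing to $\Lambda_S\cap\R N$ would increase $\phi_\lambda$ by at least $\log2>\gamma$. From $\phi_{2\lambda}(M)\ge\phi_{2\lambda}(M\cap N)$ and \eqref{eq:sub2} we now get
\[
\lambda\bigl(\rk M-\rk(M\cap N)\bigr)\le\phi_\lambda(M)-\phi_\lambda(M\cap N)\le\phi_\lambda(M+N)-\phi_\lambda(N)\le\gamma<\lambda.
\]
Hence $\rk(M\cap N)=\rk M$, and so $M\subseteq N$ by primitivity of $N$. For every $v\in M$ with character $\chi$, this shows
\[
e^{2\pi i\langle u_j,v\rangle}=\chi(\theta^j).
\]

For $j\in S$ the same identity holds with $u_j$ the $j$-th unit vector. Therefore $v\mapsto(\langle u_j,v\rangle)_{j\in\F_p}$ maps $M$ isomorphically onto a sublattice $\widetilde M\subseteq\Lambda$. Let $v_1,\ldots,v_d$ be a basis of $M$. The maximal minors of the corresponding basis matrix of $\widetilde M$ have the form $\langle u_{j_1}\wedge\dots\wedge u_{j_d},v_1\wedge\dots\wedge v_d\rangle$. Since all $|u_j|\le1$, we have $h(\widetilde M)\le\det M$. Lemma~\ref{lem:height} finally gives
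\[
\Delta_{2\lambda}(\Lambda_S)=-\log\det M-2\lambda d\le5\sqrt{\ell d}-2\lambda d\le\frac{25\ell}{8\lambda}\le\frac{4\ell}{\lambda}.\qedhere
\]
\end{proof}

We can now bound the Fourier transform of a random subset sum.

\begin{proposition}\label{prop:fourier}
For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$, depending only on $\varepsilon$, such that $\log\#R\le c_\varepsilon p$ implies
\[
\sum_{\chi\in\widehat R}\ \prod_{j\in\F_p}\left|\frac{1+\chi(\theta^j)}2\right|\le(\#R)^\varepsilon .
\]
\end{proposition}
\begin{proof}
Put $\lambda=8/\varepsilon$, choose $w\in(0,1]$ with $5C_1w^2e^{4\lambda}\le\varepsilon/2$, and let $c_\varepsilon=w^2/5$. The set $S$ from Lemma~\ref{lem:select} has $\#S\le5\ell\le w^2p$. By Lemma~\ref{lem:gauss}, applied with $2\lambda$,
\[
\log\rho_w(\Lambda_S)\le4\ell/\lambda+5C_1w^2e^{4\lambda}\ell\le\varepsilon\ell .
\]
Write $\chi(\theta^j)=e^{2\pi i\chi_j}$ with $\chi_j\in[-\frac12,\frac12)$. On this interval $\cos\pi x\le e^{-\pi^2x^2/2}\le e^{-\pi x^2}$. Together with the convexity of the exponential function, this gives
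\[
\prod_{j\in\F_p}\left|\frac{1+\chi(\theta^j)}2\right|
\le\exp\Big(-\frac{\pi\,\#S}{w^2p}\sum_{j\in\F_p}\chi_j^2\Big)
\le\frac1p\sum_{a\in\F_p}\exp\Big(-\frac{\pi}{w^2}\sum_{j\in S}\chi_{j+a}^2\Big).
\]
For fixed $a$, the vectors $(\chi_{j+a})_{j\in S}$ belong to $\Lambda_S$ and are distinct for distinct $\chi$. So the sum over $\chi$ is at most $\rho_w(\Lambda_S)\le e^{\varepsilon\ell}$.
\end{proof}

This estimate does not force the subset sums to hit a prescribed element. It does force them to hit a set with small Fourier coefficients, and the conic in \eqref{eq:conic} is such a set.

Let $\omega\in\F_{q^r}$ have order $p$, and let $Q\le q^r$ be the order of the field $\F_Q=\F_q(\omega+\omega^{-1})$. We take $R$ to be the subring of $\F_{q^r}\times\F_{q^r}$ generated by $\theta=(\omega,\omega^{-1})$. It is a quotient of $\Z[\zeta]$ of order prime to $p$. Put
\[
H=\{(z_1,z_2)\in R:z_1z_2=1\},\qquad\widehat H(\chi)=\sum_{z\in H}\chi(z).
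\]
The next bound is obtained by Kloosterman's classical fourth moment argument.

\begin{lemma}\label{lem:kloost}
We have $\#R=Q^2$, $\#H=Q\pm1$, and $Q\ge p-1$. Every nontrivial $\chi\in\widehat R$ satisfies $|\widehat H(\chi)|^4\le3Q^2\,\#H$.
\end{lemma}
\begin{proof}
The element $\theta+\theta^{-1}$ generates the diagonal copy of $\F_Q$, and $R=\F_Q\oplus\F_Q\theta$. If $\omega\in\F_Q$, then $R=\F_Q\times\F_Q$ and $\#H=Q-1$. Otherwise $\omega^Q=\omega^{-1}$, so that $R=\{(u,u^Q):u\in\F_{Q^2}\}$ and $\#H=Q+1$. The group $H$ contains the element $\theta$ of order $p$, whence $Q\ge p-1$.

Suppose that $(u,u^{-1})+(v,v^{-1})=(y_1,y_2)\ne0$. Then $y_1=u+v=uvy_2$. So $y_2\ne0$, and both $u+v$ and $uv$ are determined. A nonzero element of $R$ thus has at most two ordered representations as a sum of two elements of $H$, and zero has at most $\#H$. Hence $z+z'=z''+z'''$ has at most $3(\#H)^2$ solutions in $H$, and
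\[
\sum_{\chi\in\widehat R}|\widehat H(\chi)|^4\le3Q^2(\#H)^2 .
\]
The group $H$ acts on $\widehat R$ by $\chi\mapsto\chi(z\,\cdot)$, and $\widehat H$ is constant on orbits. For $z\in H\setminus\{1\}$, both coordinates of $z-1$ are nonzero, so $z-1$ is a unit of the finite ring $R$. The orbit of a nontrivial character therefore has $\#H$ elements, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:nec}]
Let $c=\min\{c_{1/16}/2,\,10^{-4}\}$ and assume $q^r\le e^{cp}$. Then $p\ge10^4\log2$, so $Q\ge p-1\ge2500$. Also $\log\#R\le2cp$, so Proposition~\ref{prop:fourier} applies with $\varepsilon=1/16$.

A set $B\subseteq\F_p$ solves \eqref{eq:conic} exactly if $\sum_{b\in B}\theta^b\in H$. By orthogonality of characters, Proposition~\ref{prop:fourier}, and Lemma~\ref{lem:kloost}, the number of such sets is
\[
\frac1{Q^2}\sum_{\chi\in\widehat R}\overline{\widehat H(\chi)}\prod_{j\in\F_p}\bigl(1+\chi(\theta^j)\bigr)
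\ge\frac{2^p}{Q^2}\Big(\#H-(3Q^2\,\#H)^{1/4}\,Q^{1/8}\Big).
\]
For $Q\ge2500$ we have $(Q-1)^3\ge48\,Q^{5/2}$, so the bracket is at least $\#H/2\ge Q/4$. The number of solutions is therefore at least $2^pe^{-cp}/4>2p+2$. Only $2p+2$ subsets of $\F_p$ have size $0$, $1$, $p-1$, or $p$. Hence some solution has $2\le\#B\le p-2$, and Lemma~\ref{lem:minor} provides a vanishing minor.
\end{proof}

\subsection{The number of exceptional primes}\label{sec:count}
It remains to show that fields of exponential size suffice. We do so by counting prime divisors of norms, as is done for a single resultant in \cite{MR}.

\begin{proof}[Proof of Theorem~\ref{th:count}]
The number $|\Nm s_{A,B}|$ does not change if an invertible affine map of $\F_p$ is applied to $A$ or to $B$. Indeed, $D_{A,B}$ is replaced by a conjugate times a root of unity, cf.~\cite[Proposition 3.7]{CLMP}. An affine bijection other than the identity has at most $(p+1)/2$ cycles. By Burnside's lemma, the $k$-subsets of $\F_p$ therefore form at most $\binom pk/(p(p-1))+2^{(p+1)/2}$ orbits. Since $\sum_k\binom pk^2=O(4^pp^{-1/2})$, the numbers $|\Nm s_{A,B}|$ take $O(4^pp^{-9/2})$ distinct values.

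Each value has logarithm $O(p^2\log p)$ by Lemma~\ref{lem:norm}, and so it has $O(p\log p)$ prime divisors larger than $2^p$. With Lemma~\ref{lem:div} we obtain
\[
\#\mathcal E_p\le2^p+O(4^pp^{-7/2}\log p)=O(4^pp^{-7/2}\log p).
\]

For fixed $\alpha>0$, the Siegel--Walfisz theorem shows that each nonzero residue class modulo $p$ contains $(1+o(1))\,e^{\alpha p}/(\alpha p^2)$ primes up to $e^{\alpha p}$, uniformly in the class. The choice $\alpha=\log4$ gives the stated proportion. For large $p$ it also gives a prime $q\equiv1\pmod p$ with $q\le4^p$ that is not exceptional, so $m_p\le4^p$.

By Theorem~\ref{th:nec}, all primes $q\equiv1\pmod p$ up to $e^{cp}$ are exceptional. The choice $\alpha=c$ thus gives $\#\mathcal E_p\ge e^{cp/2}$ for large $p$. Finally, every field of characteristic $q$ with an element of order $p$ contains $\F_{q^r}$, so Theorem~\ref{th:nec} also yields $m_p>e^{cp}$.
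\end{proof}

Our results do not determine the size of the \emph{largest} exceptional prime. For large $p$ they place it between $\exp(cp/2)$ and $\exp(\frac18p^2\log p)$. We have not computed the constant $c$, which depends on Theorem~\ref{th:cover}. Note also that Theorem~\ref{th:nec} gives no information for $r=p-1$, where the field has at least $2^{p-1}$ elements in any case.

\end{document}
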